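\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MTE}{MTE}
\DeclareMathOperator{\LATE}{LATE}
\DeclareMathOperator{\LATT}{LATT}
\DeclareMathOperator{\LATUT}{LATUT}
\newcommand{\zl}{\underline{z}}
\newcommand{\zu}{\bar{z}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Extreme Judges, Finite Caseloads, and Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much monotonicity does it take to estimate the parameters reported in marginal treatment effect analysis? I study $J$ judges of unknown stringency who hear $n$ cases each. Outcomes are bounded, and stringencies are drawn from a distribution with power tails of known integer order. I find the minimax rate for the local average treatment effect between the two extreme judges in the population, for every $n$, every $J$, and every concave bound on the share of defiers near the extremes. Monotonicity between the two extreme judges identifies this effect but does not make it uniformly estimable. Monotonicity between these two and every other judge gives the same rate as Imbens-Angrist monotonicity. For the extreme judges in the sample, I give a finite-sample confidence interval that needs only the weaker condition.
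\end{abstract}

\section{Introduction}

Marginal treatment effect (MTE) analysis \citep{heckman2005} is widely used in judge designs. Researchers estimate an MTE curve and integrate it from the most lenient to the strictest judge. This gives a local average treatment effect (LATE) and, with other weights, the corresponding effects on the treated (LATT) and the untreated (LATUT) (\emph{e.g.}, \citealt{arnold2018,bhuller2020}). The method is derived under \citet{imbens1994} monotonicity, which judges often violate \citep{frandsen2023,sigstadpanels}. \citet{sigstad2024} showed that much less is needed for identification. LATE is identified under \emph{extreme-pair monotonicity}: the strictest judge treats every case that the most lenient judge treats. LATT and LATUT require monotonicity between one extreme judge and all other judges.

These results take the stringencies as known. In practice, each stringency is estimated from a finite caseload, and many judges may be indistinguishable from the strictest one. \citet{sigstad2024} notes the resulting bias, suggests sample splitting, and leaves estimation and inference open. In this paper, I determine how much of the robustness survives. There are $J$ judges with $n$ cases each, and outcomes are bounded. The share of judges within distance $t$ of either extreme is of order $t^{\gamma}$, for a known positive integer $\gamma$.

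I first consider LATE between the extreme judges in the population. Suppose that extreme-pair monotonicity holds. Suppose also that the share of defiers between an extreme judge and a judge at distance $t$ is at most $\omega(t)$, where $\omega$ is concave and nondecreasing. I show that the smallest worst-case estimation error is, up to constant factors,
\[
\rho+\omega(\rho),\qquad\text{where}\qquad
\rho\asymp\frac{1}{J^{1/\gamma}}+\frac{1}{\sqrt{n}\,\log^{3/2}\left(e+J/n^{\gamma/2}\right)}+\frac{1}{n^{2}}.
\]
This holds for all $n$, $J$, and $\omega$, and one estimator attains the rate without knowledge of $\omega$. Thus, while identification needs monotonicity between the most distant judges, estimation also needs it to hold approximately between each extreme judge and her closest colleagues. Judges with similar stringencies are the ones for whom \citet{sigstadpanels} finds monotonicity least plausible.

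The same theorem has a positive side. Under the conditions that identify LATT and LATUT, all three parameters can be estimated at the same rates as under Imbens-Angrist monotonicity. These rates do not improve even if the MTE curve is a known straight line of slope one.

Next, I compare the optimal estimator with two alternatives. With many judges, no rule for selecting judges can reliably get as close to the extremes as $\rho$. Sample splitting therefore estimates the extreme stringencies at a slower rate. I also show, for $\gamma=1$ and many judges, that an average over part of the MTE curve is harder to estimate than LATE. With infinitely many judges, the worst-case error under Imbens-Angrist monotonicity is at least of order $1/n$ for the former and of order $1/n^{2}$ for the latter. This gives a formal basis for the suggestion in \citet{sigstad2024} that targeting LATE directly improves precision.

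Finally, I consider the two extreme judges in the sample and assume monotonicity only between them. I give a confidence interval for their LATE that is valid in finite samples. If the stringencies have a density with the tails above, this LATE is uniformly consistently estimable as $J$ grows if and only if $n/J^{2/\gamma}\to\infty$. With uniformly distributed stringencies, each judge must therefore hear many more than $J^{2}$ cases. Under the same density condition, the length of the interval is of the best attainable order when stronger monotonicity happens to hold.

Earlier work has studied MTE estimation with many first-stage regressors \citep{cattaneo2019} and partial identification under bounds on defiers or on disagreement \citep{noack2021,kolesar2026}.\footnote{The preprint \emph{Testing the Judge Leniency Design: When Judges Are Hard to Rank} (arXiv:2612.43978) studies how noise in estimated stringencies affects specification tests.} The closest statistical results concern binomial mixtures, where the mixing distribution is recovered at resolution $1/n$ or $(n\log J)^{-1/2}$ \citep{tian2017,vinayak2019,lee2026}, and the estimation of an endpoint under Gaussian noise of fixed variance \citep{goldenshluger2004,brunel2021}. The problem here is to learn the mean outcome at an unknown endpoint, at every noise level, when neighboring judges may have different outcomes. The proofs use the pairing of unbiased polynomial estimators with moment matching developed by \citet{lepski1999}, \citet{cai2011}, and \citet{wu2016}.

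\section{Extreme Judges, Finite Caseloads, and Monotonicity}

A case is described by potential outcomes $Y(0),Y(1)\in[0,1]$ and a response type $S$, where $S(z)\in\{0,1\}$ is the decision of judge $z$. The treatment effect is $\beta\equiv Y(1)-Y(0)$. Judges are drawn from an unknown distribution $G$. Its smallest and largest support points are $\zl$ and $\zu$.

\begin{assumption}\label{a:sampling}
(Sampling). The judges $Z_{1},\dots,Z_{J}$ are independent draws from $G$, and each hears $n$ cases. The cases are independent draws of $(Y(0),Y(1),S)$, independent of the judges. For each case, the researcher observes the index $j$, the treatment $D=S(Z_{j})$, and the outcome $Y=Y(D)$, but not $Z_{j}$.
\end{assumption}

\begin{assumption}\label{a:labels}
(Judges are labeled by stringency). $\E[S(z)]=z$ for $z\in[\zl,\zu]$.
\end{assumption}

\begin{assumption}\label{a:tails}
(Tails). For a known integer $\gamma\geq1$, a known $A$, and all $t\in(0,1]$, both $G([\zu-t,\zu])$ and $G([\zl,\zl+t])$ lie between $t^{\gamma}/A$ and $At^{\gamma}$.
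\end{assumption}

A uniform distribution has $\gamma=1$, and a symmetric triangular distribution has $\gamma=2$. Let $f(z)\equiv\E[Y(0)+\beta S(z)]$ be the mean outcome under judge $z$. The parameters of interest are
\begin{align*}
\LATE&\equiv\E[\beta\mid S(\zl)=0,\ S(\zu)=1],\\
\LATT&\equiv\E[\beta\mid S(\zl)=0,\ D=1],\\
\LATUT&\equiv\E[\beta\mid S(\zu)=1,\ D=0].
\end{align*}
Imbens-Angrist monotonicity says that $S$ is nondecreasing. One can then write $S(z)=\ind[U\leq z]$ with $U$ uniform on $[0,1]$ and define $\MTE(u)\equiv\E[\beta\mid U=u]$. \citet[Theorem 2]{sigstad2024} shows that weaker conditions identify the three parameters:\footnote{See also \citet{frolich2007} for the first formula.}
\begin{equation}\label{eq:id}
\begin{aligned}
\LATE&=\frac{f(\zu)-f(\zl)}{\zu-\zl}&&\text{if }S(\zl)\leq S(\zu),\\
\LATT&=\frac{\E[Y]-f(\zl)}{\E[D]-\zl}&&\text{if }S(\zl)\leq S(z)\text{ for all }z,\\
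\LATUT&=\frac{f(\zu)-\E[Y]}{\zu-\E[D]}&&\text{if }S(z)\leq S(\zu)\text{ for all }z.
\end{aligned}
\end{equation}
The first condition is extreme-pair monotonicity. The following definition spans the range between it and the other two.

\begin{defn}[$\omega$-Monotonicity]
Let $\omega:[0,\infty)\to[0,1]$ be concave and nondecreasing. Then $\omega$-monotonicity holds if $S(\zl)\leq S(\zu)$ and, for all $z\in[\zl,\zu]$,
\[
\Pr[S(z)>S(\zu)]\leq\omega(\zu-z),\qquad\Pr[S(\zl)>S(z)]\leq\omega(z-\zl).
\]
\end{defn}

With $\omega\equiv1$, this is extreme-pair monotonicity alone. With $\omega\equiv0$, it is all three conditions in \eqref{eq:id}. No choice of $\omega$ requires monotonicity between two non-extreme judges.

\subsection{Estimating LATE, LATT, and LATUT}

Fix $\alpha\in(0,1/4]$. For a parameter $\theta$ and a class of models, define the \emph{minimax error}
\[
\mathcal{R}(\theta)\equiv\inf\left\{x:\text{some estimator has }\Pr\bigl[|\hat{\theta}-\theta|>x\bigr]\leq\alpha\text{ in every model}\right\}.
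\]
This is the half-length of the shortest fixed-length confidence interval that is valid over the class. Define also
\[
M\equiv\frac{J}{n^{\gamma/2}},\qquad L\equiv\min\{n,\log(e+M)\},\qquad\rho\equiv\frac{1}{J^{1/\gamma}}+\frac{1}{\sqrt{n}\,L^{3/2}}.
\]
Up to a constant, $M$ is the expected number of judges within $1/\sqrt{n}$ of an extreme. I write $a\asymp b$ if $a/b$ lies between positive constants that depend only on $(\alpha,\gamma,A)$.

\begin{thm}\label{t:rate}
(Minimax rates). Consider the models that satisfy Assumptions \ref{a:sampling}--\ref{a:tails}, where $A$ exceeds a constant that depends only on $\gamma$. The following hold for all $n\geq1$, $J\geq1$, and $\omega$.
\begin{description}
\item[i)] Under $\omega$-monotonicity, $\mathcal{R}(\LATE)\asymp\rho+\omega(\rho)$. The rate is attained by an estimator that does not depend on $\omega$.
\item[ii)] If $S(\zl)\leq S(z)$ for all $z$, then $\mathcal{R}(\LATT)\asymp\rho+J^{-1/2}$.
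\item[iii)] If $S(z)\leq S(\zu)$ for all $z$, then $\mathcal{R}(\LATUT)\asymp\rho+J^{-1/2}$.
\item[iv)] Under Imbens-Angrist monotonicity, the rate is $\rho$ for $\LATE$ and $\rho+J^{-1/2}$ for $\LATT$ and $\LATUT$. For each parameter, this remains true if the MTE curve is known to be a particular line of slope one.
\end{description}
\end{thm}

The condition on $A$ is used only for the lower bounds. By part i), for a fixed $\omega$, LATE is uniformly consistently estimable if and only if $n\to\infty$, $J\to\infty$, and $\omega(t)\to0$ as $t\to0$. Extreme-pair monotonicity alone is not enough. LATT and LATUT, in contrast, are estimable under the conditions that identify them. For LATE, weakening Imbens-Angrist monotonicity to $\omega$-monotonicity leaves the rate unchanged if and only if $\omega(t)=O(t)$.

The function $\omega$ matters because it limits how much outcomes can differ between an extreme judge and her neighbors. Let $\Omega(t)\equiv t+2\omega(t)$. Since $|\beta|\leq1$,
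\begin{equation}\label{eq:modulus}
|f(\zu)-f(z)|\leq\Pr[S(z)\neq S(\zu)]=\zu-z+2\Pr[S(z)>S(\zu)]\leq\Omega(\zu-z),
\end{equation}
and similarly at $\zl$. The upper bound uses $\omega$ only through \eqref{eq:modulus}. A known bound on the slope of $f$, together with extreme-pair monotonicity, would therefore also give the rate $\rho$.\footnote{Differentiability without such a bound does not help. The proof shows that the term $\omega(\rho)$ remains when $f$ is smooth and $G$ is a particular known distribution.}

The rate $\rho$ has three regimes. When $M\leq1$, it is of order $J^{-1/\gamma}$, because the sample contains no judge closer to the extreme. When $1\leq M\leq e^{n}$, it is of order $n^{-1/2}\log^{-3/2}(e+M)$. When $M\geq e^{n}$, it is of order $n^{-2}$, and more judges no longer help. In particular, LATE is not point identified with fixed caseloads. The largest diameter of its identified set is of order $n^{-2}+\omega(n^{-2})$.

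\subsection{Using Signed Weights to Reach the Extreme Judges}\label{s:estimator}

A natural estimator selects the judges who look strictest in one subsample and evaluates them in another. To see how far this can go, I use a stronger version of Assumption \ref{a:tails}. Constants in results that use it may depend on $G$.

\begin{assumption}\label{a:density}
(Density). $0<\zl<\zu<1$, and $G$ has a density that lies between two positive multiples of $[(z-\zl)(\zu-z)]^{\gamma-1}$ on $[\zl,\zu]$.
\end{assumption}

\begin{prop}\label{p:find}
Under Assumptions \ref{a:sampling}, \ref{a:labels}, and \ref{a:density}, there is a population of cases satisfying Imbens-Angrist monotonicity in which every data-dependent, possibly randomized, choice of a judge $\hat{\jmath}$ satisfies
\[
\Pr\left[\zu-Z_{\hat{\jmath}}\leq t\right]\leq C\bigl(t\sqrt{nL}\bigr)^{\gamma}\qquad\text{for all }t>0.
\]
\end{prop}

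An average over judges with nonnegative weights is a randomized choice. Its expected stringency thus falls short of $\zu$ by at least a constant times $(nL)^{-1/2}$. When $M\geq1$, this is of order $L\rho$.

The optimal estimator instead uses weights that can be negative in the sample but have nonnegative means. Let $q\equiv\gamma+2$. Choose an integer $k\asymp L$ and a number $r\asymp\rho$, with constants given in the proof, and set
\[
w\equiv k^{2}r,\qquad t_{i}\equiv w\sin^{2}\frac{\pi i}{2k+1},\quad i=1,\dots,k.
\]
Split each caseload into three parts of $m=\lfloor n/3\rfloor$ cases. Let $\bar{D}_{j}^{0}$ be the treatment rate in the first part. From the second part, form $2qk$ disjoint blocks of $\lfloor m/(2qk)\rfloor$ cases, with treatment rates $\bar{D}_{j}^{il}$. Let $\bar{D}_{j}$ and $\bar{Y}_{j}$ be the means in the third part. For a candidate endpoint $u$, give judge $j$ the weight
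\[
\hat{W}_{j}(u)\equiv\ind\left[\bar{D}_{j}^{0}\geq u-\frac{w}{2}\right]\prod_{i=1}^{k}\prod_{l=1}^{2q}\left(1-\frac{u-\bar{D}_{j}^{il}}{t_{i}}\right).
\]
Estimate $\zu$ and $f(\zu)$ by
\begin{align*}
\hat{z}&\equiv\max\Bigl\{u\in r\mathbb{Z}\cap[0,1]:\ \frac{1}{J}\sum_{j}\hat{W}_{j}(u)\left(\bar{D}_{j}-u\right)\geq r^{\gamma+1}\Bigr\},\\
\hat{f}&\equiv\frac{\sum_{j}\hat{W}_{j}(\hat{z})\bar{Y}_{j}}{\sum_{j}\hat{W}_{j}(\hat{z})}.
\end{align*}
The same steps applied to $1-D$ estimate $1-\zl$ and $f(\zl)$. Insert these estimates and the sample means of $D$ and $Y$ in \eqref{eq:id}, and truncate to $[-1,1]$. Report zero if a step is undefined.

The blocks are independent, so the expected weight of a judge is a probability times an even power of a polynomial in her stringency. The estimator therefore targets a proper average of judges. If the mean stringency of this average exceeds $u$, its mean distance from the strictest judge is less than $\zu-u$. Jensen's inequality and \eqref{eq:modulus} then bound the bias for every concave $\omega$ at once.\footnote{Locating an extremum with a nonnegative polynomial density is the idea behind the bounds of \citet{lasserre2011}. See \citet{deklerk2020} for their $k^{-2}$ accuracy on an interval. The polynomial used here is a classical Jackson-type kernel. The constants in my proof are large, so the estimator shows what is attainable and is not tuned for practical use.}

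\subsection{Comparing LATE with Other Averages of the MTE Curve}

Researchers also average the MTE curve over parts of its range to study heterogeneous effects. One might expect these averages to be easier to estimate than LATE, since an interior point has judges on both sides. With many judges, the opposite is true.

\begin{prop}\label{p:interior}
Suppose that Assumptions \ref{a:sampling} and \ref{a:labels} and Imbens-Angrist monotonicity hold, and that $G$ is known to be uniform on $[1/4,3/4]$, so that $\gamma=1$. There is an absolute constant $c>0$ such that, for all $n$ and $J$,
\[
\mathcal{R}\left(4\int_{1/4}^{1/2}\MTE(u)\,du\right)\geq\frac{c}{\sqrt{nL}}.
\]
\end{prop}

When $M\geq1$, this exceeds the minimax error for LATE by a factor of order $L$. Informally, the data reveal about $L$ moments of the stringencies in a window of width $\sqrt{L/n}$. Polynomials of degree $L$ can resolve a fraction $1/L$ of such a window in its interior, but a fraction $1/L^{2}$ at its edge. LATE depends on $f$ only at the two edges of the support.

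\subsection{Making Inference under Extreme-Pair Monotonicity Alone}

The extreme judges in the population need not be in the sample. One might therefore hope that extreme-pair monotonicity is more useful when applied to the judges actually observed.

Define a \emph{bench} as a joint distribution of $Y(0),Y(1)\in[0,1]$ and the decisions $S_{1},\dots,S_{J}$ of the $J$ judges. Each judge hears $n$ independent cases from this distribution. Call the bench \emph{admissible} if it has a unique strictest judge $j^{+}$, a unique most lenient judge $j^{-}$, and $S_{j^{-}}\leq S_{j^{+}}$. The parameter of interest is now
\[
\LATE_{J}\equiv\E[\beta\mid S_{j^{-}}=0,\ S_{j^{+}}=1].
\]
A \emph{design} draws the stringencies independently from $G$ and attaches to them, in any measurable way, an admissible bench with those stringencies.

To construct a confidence interval, split each caseload into two parts of $m=\lfloor n/2\rfloor$ cases. Let $\hat{\jmath}^{+}$ and $\hat{\jmath}^{-}$ be judges with the highest and lowest treatment rates in the first part. Let $\bar{D}_{j}$ and $\bar{Y}_{j}$ be the means in the second part, and set $a\equiv\sqrt{\log(12/\alpha)/(2m)}$. The candidates for the two extreme judges are
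\[
\mathcal{J}^{+}\equiv\{j:\bar{D}_{j}\geq\bar{D}_{\hat{\jmath}^{+}}-2a\},\qquad\mathcal{J}^{-}\equiv\{j:\bar{D}_{j}\leq\bar{D}_{\hat{\jmath}^{-}}+2a\}.
\]
Let $\mathrm{CI}$ be the smallest interval that contains every $\theta\in[-1,1]$ for which\footnote{The candidate sets follow the sample-splitting approach to inference on an argmin in \citet{kim2025}. Taking a union over a confidence set for a nuisance parameter follows \citet{berger1994}. The target is the true extreme pair. \citet{andrews2024} instead study inference on the option that looks best in the sample.}
\[
\left|\bar{Y}_{j}-\bar{Y}_{j'}-\theta\left(\bar{D}_{j}-\bar{D}_{j'}\right)\right|\leq4a\quad\text{for some }j\in\mathcal{J}^{+},\ j'\in\mathcal{J}^{-}.
\]

\begin{thm}\label{t:bench}
(The extreme judges in the sample). Let $n,J\geq2$. In parts ii)--iv), fix a distribution $G$, which may be known, that satisfies Assumption \ref{a:density}.
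\begin{description}
\item[i)] For every admissible bench, $\Pr[\LATE_{J}\in\mathrm{CI}]\geq1-\alpha$.
\item[ii)] The length of $\mathrm{CI}$ is $O_{P}(\sqrt{L/n})$, uniformly over $n$, $J$, and the designs in which $S_{j^{-}}\leq S_{j}\leq S_{j^{+}}$ for all $j$.
\item[iii)] There is a design satisfying Imbens-Angrist monotonicity in which any interval that has coverage $1-\alpha$ in all designs has length at least $c\sqrt{L/n}$ with probability at least $1/3$. The constant $c>0$ depends only on $G$.
\item[iv)] As $J\to\infty$, $\LATE_{J}$ can be estimated consistently, uniformly over all designs, if and only if $n/J^{2/\gamma}\to\infty$. In that case, the split-sample Wald estimator $(\bar{Y}_{\hat{\jmath}^{+}}-\bar{Y}_{\hat{\jmath}^{-}})/(\bar{D}_{\hat{\jmath}^{+}}-\bar{D}_{\hat{\jmath}^{-}})$ is uniformly consistent.
\end{description}
\end{thm}

Thus, under extreme-pair monotonicity alone, the split-sample approach suggested by \citet{sigstad2024} is uniformly consistent whenever any method is. But this requires caseloads large enough to single out the two extreme judges. The interval remains valid with smaller caseloads. It is wide when the candidates for an extreme judge have different outcomes.

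Parts ii) and iii) give the cost of not assuming Imbens-Angrist monotonicity when it is true. Suppose $M\geq1$. A researcher who assumes it for the population can use the estimator of Theorem \ref{t:rate}, since then $\LATE_{J}-\LATE=O_{P}(J^{-1/\gamma})$. Her interval has length of order $n^{-1/2}L^{-3/2}$, which falls with the number of judges. A researcher who assumes only extreme-pair monotonicity needs length of order $n^{-1/2}L^{1/2}$, which rises with it.

\section{Conclusions}

For bounded outcomes and power tails, I have derived the minimax rates for LATE, LATT, and LATUT when stringencies must be estimated from finite caseloads. Monotonicity against the two extreme judges gives the same rates as Imbens-Angrist monotonicity. Monotonicity between these two judges alone supports valid inference on the extreme pair in the sample, but uniformly consistent estimation then requires very large caseloads. Evidence on how often the extreme judges disagree with their closest colleagues is therefore especially useful. Covariates, unknown tail exponents, and optimal constants remain open.

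\clearpage
\appendix
\section{Proofs}

The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $J$, or $\omega$. Concavity and nonnegativity give $\omega(\lambda t)\leq\lambda\omega(t)$ and $\Omega(\lambda t)\leq\lambda\Omega(t)$ for $\lambda\geq1$.

\begin{proof}
(Theorem \ref{t:rate}, upper bounds.) \emph{Step 1: Tuning.} Fix $B\geq q$ so large that
\begin{equation}\label{eq:B}
(80v^{2})^{2q}e^{-Bv^{2}/2}\leq v^{-\gamma-4}\qquad\text{for all }v\geq1.
\end{equation}
Step 3 fixes a constant $\Lambda\geq1$ that depends on $(\gamma,A)$, and Step 4 fixes a constant $K$ that depends on $(\alpha,\gamma,A)$. We need
\begin{equation}\label{eq:tuning}
k^{2}\geq\Lambda+1,\qquad2qk\leq m,\qquad mw^{2}\geq Bk,\qquad Jr^{\gamma}\geq e^{Kk}.
\end{equation}
Set $k=\lceil\sqrt{\Lambda+1}\rceil+\lfloor c_{0}L\rfloor$ with $c_{0}=\min\{1/(2K),1/(16q)\}$, and set $r=C_{0}\rho$. The first condition holds. Since $L\leq n$, the second holds when $n$ exceeds a constant, and then also $m\geq n/4$. The third holds for large $C_{0}$, because $mw^{2}/k=mk^{3}r^{2}\geq c_{0}^{3}C_{0}^{2}/4$. The fourth holds for large $C_{0}$, because $e^{Kk}\leq Ce^{L/2}$ and
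\[
J\rho^{\gamma}\geq L^{-3\gamma/2}\max\{1,M\}\geq L^{-3\gamma/2}e^{L}/(e+1)\geq ce^{L/2}.
\]
The estimation error is at most $2$, so there is nothing to prove when $\rho$ exceeds a fixed positive constant. Since $\rho\geq n^{-2}$, we may assume that \eqref{eq:tuning} holds and that $(\Lambda+1)r\leq A^{-1/\gamma}$. Assumption \ref{a:tails} gives $A^{-1/\gamma}\leq\zu-\zl$.

\emph{Step 2: Moments of the weights.} For a judge with stringency $z$, write $t=u-z$ and $v=\max\{1,t/w\}$. By independence of the subsamples,
\[
W_{u}(z)\equiv\E[\hat{W}_{j}(u)\mid Z_{j}=z]=\Pr[\bar{D}_{j}^{0}\geq u-w/2\mid Z_{j}=z]\,Q(t)^{2q}\geq0,
\]
where $Q(t)\equiv\prod_{i=1}^{k}(1-t/t_{i})$. We have
\[
Q(w\sin^{2}\phi)=\frac{\sin((2k+1)\phi)}{(2k+1)\sin\phi},\qquad\prod_{i=1}^{k}\frac{w}{t_{i}}=\frac{4^{k}}{2k+1}.
\]
Both sides of the first identity are polynomials of degree $k$ in $\sin^{2}\phi$, with the same zeros and the same value at zero. The second identity compares their leading coefficients. I claim that
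\begin{align}
W_{u}(z)&\geq1/2&&\text{if }t\leq0,\label{eq:W1}\\
W_{u}(z)&\leq\min\{1,(r/t)^{q}\}&&\text{if }t>0,\label{eq:W2}\\
\E[\hat{W}_{j}(u)^{2}\mid Z_{j}=z]&\leq80^{2qk}v^{-\gamma-4}&&\text{if }t\geq-w.\label{eq:W3}
\end{align}
By Hoeffding's inequality and \eqref{eq:tuning}, the indicator in $\hat{W}_{j}(u)$ has mean at least $1-e^{-Bk/2}\geq1/2$ when $t\leq0$. Its mean is at most $e^{-Bkv^{2}/2}$ when $t\geq w$. Since $Q(t)\geq1$ for $t\leq0$, we get \eqref{eq:W1}.

For $0<t\leq w$, the first identity gives $|Q(t)|\leq\min\{1,\sqrt{r/t}\}$. For $t\geq w$, the second gives $|Q(t)|\leq\prod_{i}(t/t_{i})\leq(4v)^{k}/k$. In that case, \eqref{eq:B} yields
\[
W_{u}(z)\leq k^{-2q}\bigl[(4v)^{2q}e^{-Bv^{2}/2}\bigr]^{k}\leq k^{-2q}v^{-q}=(r/t)^{q}.
\]
This proves \eqref{eq:W2}.

Each block has at least $m/(4qk)$ cases, so its treatment rate has variance at most $qk/m\leq w^{2}$. For $t\geq-w$, we also have $|t_{i}-t|\leq2wv$. The factor indexed by $(i,l)$ thus has second moment at most $5v^{2}(w/t_{i})^{2}$. The product of these bounds is at most $(80v^{2})^{2qk}$. This proves \eqref{eq:W3} for $t\leq w$. For $t\geq w$, multiply by $e^{-Bkv^{2}/2}$ and use \eqref{eq:B}.

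\emph{Step 3: The signal.} Define
\begin{align*}
\hat{T}_{0}(u)&\equiv\frac{1}{J}\sum_{j}\hat{W}_{j}(u),\qquad
\hat{T}_{1}(u)\equiv\frac{1}{J}\sum_{j}\hat{W}_{j}(u)\frac{\bar{D}_{j}-u}{r},\\
\hat{T}_{2}(u)&\equiv\frac{1}{J}\sum_{j}\hat{W}_{j}(u)\frac{\bar{Y}_{j}-f(\zu)}{\Omega(r)},
\end{align*}
and let $T_{0},T_{1},T_{2}$ be their means. Thus $T_{1}(u)=\E[W_{u}(Z)(Z-u)]/r$ with $Z\sim G$.

Take the grid point $u^{*}=\zu-\lambda r$ with $\lambda\in[\Lambda,\Lambda+1)$. By \eqref{eq:W1} and Assumption \ref{a:tails}, the judges above $\zu-\lambda r/2$ contribute at least $(\lambda/4)(\lambda r/2)^{\gamma}/A$ to $T_{1}(u^{*})$. Only judges below $u^{*}$ contribute negatively. For them, \eqref{eq:W2} gives $W_{u^{*}}(z)t/r\leq\min\{1,(r/t)^{\gamma+1}\}$. Their total contribution is therefore, in absolute value, at most
\[
(\gamma+1)\int_{1}^{\infty}\Pr[u^{*}-Z\leq ry]\,y^{-\gamma-2}dy\leq(\gamma+1)A(2\lambda r)^{\gamma},
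\]
where I used $\lambda+y\leq2\lambda y$. The positive term is of order $\lambda^{\gamma+1}r^{\gamma}$ and the negative term is of order $\lambda^{\gamma}r^{\gamma}$. Fix $\Lambda$ so large that $T_{1}(u^{*})\geq2r^{\gamma}$.

\emph{Step 4: The noise.} Let $\mathcal{U}$ be the set of grid points $u\geq u^{*}$. For these points and all $z\leq\zu$, we have $t\geq-w$ and $\zu-z\leq2wv$. Given $Z_{j}=z$, each of the three multipliers of $\hat{W}_{j}(u)$ in Step 3 is independent of $\hat{W}_{j}(u)$ and has second moment at most $5k^{4}v^{2}$. This follows from $1/(4m)\leq w^{2}$, \eqref{eq:modulus}, and $\Omega(2wv)\leq2k^{2}v\,\Omega(r)$.

At the grid point $u^{*}+ir$, we have $3v\geq1+(\zu-z)/w+i/k^{2}$. Summing over $i$ and using Assumption \ref{a:tails},
\[
\sum_{u\in\mathcal{U}}\E[v^{-\gamma-2}]\leq Ck^{2}\E\left[\left(1+\frac{\zu-Z}{w}\right)^{-\gamma-1}\right]\leq Ck^{2}w^{\gamma}.
\]
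By \eqref{eq:W3}, the variances of the three statistics, summed over $\mathcal{U}$, are thus at most $Ck^{2\gamma+6}80^{2qk}r^{\gamma}/J$. Let $\kappa=1/(4\Lambda+4)$. By Chebyshev's inequality, the event
\begin{equation}\label{eq:good}
|\hat{T}_{s}(u)-T_{s}(u)|\leq\kappa r^{\gamma}\qquad\text{for all }u\in\mathcal{U},\ s\in\{0,1,2\}
\end{equation}
fails with probability at most $Ck^{2\gamma+6}80^{2qk}/(Jr^{\gamma})$. Fix $K$ so large that, by \eqref{eq:tuning}, this is at most $\alpha/4$ for every $k\geq1$.

\emph{Step 5: The error.} Suppose \eqref{eq:good} holds. Then $\hat{T}_{1}(u^{*})\geq r^{\gamma}$, so $\hat{z}\in\mathcal{U}$ and $T_{1}(\hat{z})\geq r^{\gamma}/2$. Since $W_{u}\geq0$, we have $T_{1}(u)\leq0$ for $u\geq\zu$. Hence
\[
0<\zu-\hat{z}\leq(\Lambda+1)r.
\]
It follows that $T_{0}(\hat{z})\geq T_{1}(\hat{z})/(\Lambda+1)\geq2\kappa r^{\gamma}$, and so $\hat{T}_{0}(\hat{z})\geq T_{0}(\hat{z})/2\geq\kappa r^{\gamma}$.

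Under the probability measure proportional to $W_{\hat{z}}\,dG$, the mean stringency exceeds $\hat{z}$, because $T_{1}(\hat{z})>0$. The mean of $\zu-z$ under this measure is thus at most $(\Lambda+1)r$. By \eqref{eq:modulus} and Jensen's inequality, $|T_{2}(\hat{z})|\leq(\Lambda+1)T_{0}(\hat{z})$. Therefore
\[
|\hat{f}-f(\zu)|=\Omega(r)\frac{|\hat{T}_{2}(\hat{z})|}{\hat{T}_{0}(\hat{z})}\leq(2\Lambda+3)\Omega(r)\leq C(\rho+\omega(\rho)).
\]
The lower endpoint is symmetric. The sample means of $D$ and $Y$ have variance at most $1/J$. Assumption \ref{a:tails} bounds the denominators in \eqref{eq:id} away from zero, since at least half of the judges are more than $(2A)^{-1/\gamma}$ from a given endpoint. This gives all the upper bounds. Parts ii) and iii) use only one endpoint, where \eqref{eq:modulus} holds with $\omega\equiv0$.
\end{proof}

The lower bounds use two lemmas. For a window $I=[b-w,b]$, define $\phi(z)\in[0,\pi]$ by $z=b-w\sin^{2}(\phi/2)$. From here on, $w$ denotes the width of this window. For $H=\operatorname{sign}\sin$, the first lemma is the classical orthogonality property associated with \citet{korkine1873}.

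\begin{lem}\label{l:orth}
Let $H$ be bounded, measurable, odd, and $2\pi$-periodic, and let $N\geq2$ be an integer. Then $\int_{I}P(z)H(N\phi(z))\,dz=0$ for every polynomial $P$ of degree at most $N-2$.
\end{lem}

\begin{proof}
The integral equals $(w/4)\int_{-\pi}^{\pi}P(z(\phi))\sin\phi\,H(N\phi)\,d\phi$. The function $P(z(\phi))\sin\phi$ is a trigonometric polynomial of degree less than $N$. All frequencies of $H(N\phi)$ are nonzero multiples of $N$.
\end{proof}

In all examples below, $Y(0)=0$ and $Y(1)$ is binary. The data from one case are then described by the probabilities $p$ of $(D,Y)=(0,0),(1,1),(1,0)$. The data from one judge have distribution $p^{\otimes n}$.

\begin{lem}\label{l:match}
For every $C_{1}$ and $\gamma$, there is a $K_{1}\geq1$ with the following property. Let $w=\frac{1}{4}\sqrt{L/n}$ and $d=\lceil K_{1}L\rceil$. Let $\nu$ be a signed measure on probability vectors $p$, with total variation norm at most $C_{1}w^{\gamma}$. Suppose that each entry of $p$ is at least $1/8$ and varies by at most $w$ on the support of $\nu$. Suppose also that $\nu$ integrates every polynomial in $p$ of degree at most $d$ to zero. Then $J\|\int p^{\otimes n}d\nu\|_{1}\leq1/4$, and this norm is zero if $L=n$.
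\end{lem}

\begin{proof}
If $L=n$, then $d\geq n$ and the integral vanishes. Otherwise, fix $p_{0}$ in the support and let $h_{p}=p/p_{0}-1$. Under $p_{0}$, this function has mean zero and second moment at most $24w^{2}\leq2L/n$. Expand
\[
\frac{p^{\otimes n}}{p_{0}^{\otimes n}}(x)=\sum_{F\subseteq\{1,\dots,n\}}\prod_{i\in F}h_{p}(x_{i}).
\]
The terms with $|F|\leq d$ integrate to zero under $\nu$. The other terms are orthogonal under $p_{0}^{\otimes n}$. For large $K_{1}$, their sum has second moment at most
\[
\sum_{l>d}\binom{n}{l}\left(\frac{2L}{n}\right)^{l}\leq\sum_{l>d}\left(\frac{2eL}{l}\right)^{l}\leq e^{-2d}.
\]
Since $M\leq e^{L}$, we get $J\|\int p^{\otimes n}d\nu\|_{1}\leq C_{1}Jw^{\gamma}e^{-d}\leq C_{1}L^{\gamma/2}e^{L-K_{1}L}$. This is at most $1/4$ for large $K_{1}$.
\end{proof}

Several proofs use the following \emph{coin population}. Let $U$ be uniform on $[0,1]$, let $Y(0)=0$, and let $Y(1)$ be a fair coin independent of $U$. A judge with stringency $z$ and \emph{tilt} $\eta$ treats a case if
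\[
U\leq z\left[1+\eta\left(2Y(1)-1\right)\right],
\]
where $z(1\pm\eta)\in[0,1]$. For this judge,
\[
p_{z,\eta}=\left(1-z,\ \frac{z(1+\eta)}{2},\ \frac{z(1-\eta)}{2}\right),
\]
and the mean outcome is $z(1+\eta)/2$. The share of defiers between two judges with tilts $\eta$ and $\eta'$ is at most $|\eta-\eta'|/2$.

\begin{proof}
(Theorem \ref{t:rate}, lower bounds.) Suppose that two models give samples at total variation distance less than $1/2$. Since $\alpha\leq1/4$, $\mathcal{R}(\theta)$ is then at least half the difference between their values of $\theta$. The distance between the samples is at most $J$ times the distance between the data from one judge.

\emph{Step 1: A perturbation that cannot be detected.} Let $G_{0}$ have density $g(z)\propto[(z-1/4)(3/4-z)]^{\gamma-1}$ on $[1/4,3/4]$. Let $I=[3/4-w,3/4]$ and $N=2d+2\gamma$, and consider two choices of $(w,d)$. The first is that of Lemma \ref{l:match}, with $C_{1}$ such that $G_{0}(I)\leq C_{1}w^{\gamma}$. The second is $d=1$ and $w=cJ^{-1/\gamma}\leq1/4$, with $c$ so small that $JG_{0}(I)\leq1/4$. Use the choice with the larger value of
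\[
\tau\equiv w\sin^{2}\frac{\pi}{4N}\geq\frac{w}{4N^{2}}.
\]
The first choice gives $\tau\geq cn^{-1/2}L^{-3/2}$, and the second gives $\tau\geq cJ^{-1/\gamma}$. Thus $\tau\geq c\rho$.

Let $H$ be as in Lemma \ref{l:orth}, with $|H|\leq1$. Let the entries of $p_{z}$ be polynomials in $z$ of degree at most two that are $1$-Lipschitz and at least $1/8$ on $I$. Then
\begin{equation}\label{eq:hidden}
J\left\|\int_{I}p_{z}^{\otimes n}H(N\phi(z))\,dG_{0}(z)\right\|_{1}\leq\frac{1}{4}.
\end{equation}
For the second choice, this is immediate. For the first, a polynomial of degree $d$ in $p_{z}$, multiplied by $g$, has degree at most $N-2$ in $z$. Lemmas \ref{l:orth} and \ref{l:match} then apply.

\emph{Step 2: The term $\omega(\rho)$.} Use $G_{0}$ and the coin population. Let $I^{+}$ be the part of $I$ where $\sin(N\phi)\geq0$, let $I^{-}=I\setminus I^{+}$, and let $\varepsilon=\omega(\tau)/4$. In the first model, the judges in $I^{+}$ have tilt $\varepsilon$. In the second, the judges in $I^{-}$ have tilt $\varepsilon$. All other judges have tilt zero.

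Both models satisfy $\omega$-monotonicity. There are no defiers relative to the most lenient judge, since all thresholds in $I$ are at least $3/8$. The judges within $\tau$ of the strictest judge have the same tilt as she does. For every other judge $z$, the share of defiers relative to her is at most $\varepsilon/2\leq\omega(\zu-z)$.

The two distributions of the data from one judge differ by
\[
\int_{I}\left(p_{z,\varepsilon}^{\otimes n}-p_{z,0}^{\otimes n}\right)\operatorname{sign}(\sin N\phi)\,dG_{0}.
\]
By two applications of \eqref{eq:hidden}, the samples are at total variation distance at most $1/4$. The two values of LATE differ by $3\varepsilon/4\geq c\,\omega(\rho)$. The finitely many jumps in the tilt are more than $\tau$ from $\zu$. They can be smoothed on sets of arbitrarily small probability, so the bound also holds for smooth $f$.

\emph{Step 3: The term $\rho$.} Let $S(z)=\ind[U\leq z]$, $Y(0)=0$, and $\Pr[Y(1)=1\mid U]=U$. Then $\MTE(u)=u$, $p_{z}=(1-z,z^{2}/2,z-z^{2}/2)$, and
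\begin{equation}\label{eq:linear}
\LATE=\frac{\zu+\zl}{2},\qquad\LATUT=\frac{\zu+\E[Z]}{2}-\frac{\Var(Z)}{2(\zu-\E[Z])}.
\end{equation}
Let $H(y)=1$ on $(0,\pi/2]$ and $H(y)=1-(2y/\pi-1)^{\gamma-1}$ on $(\pi/2,\pi)$, extended to be odd and $2\pi$-periodic. Let $G_{1}$ have density $(1-H(N\phi))g$ on $I$ and $g$ elsewhere. By Lemma \ref{l:orth}, $G_{1}$ is a probability distribution with the same mean and variance as $G_{0}$. Its upper endpoint is $3/4-\tau$. By \eqref{eq:linear}, both LATE and LATUT differ by at least $\tau/2$ between $G_{0}$ and $G_{1}$. By \eqref{eq:hidden}, the samples are at distance at most $1/8$.

It remains to check Assumption \ref{a:tails} for $G_{1}$, with a constant that depends only on $\gamma$. The lower tail is covered because $G_{1}=G_{0}$ below $1/2$. For the upper tail, let $F_{i}(x)=G_{i}([3/4-x,3/4])$ and let $\phi$ correspond to $z=3/4-x$. We need $F_{1}(x)\asymp(x-\tau)^{\gamma}$, and we have $F_{0}(x)\asymp x^{\gamma}$ and $F_{1}\leq2F_{0}$. Note that $N\geq4$.
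\begin{itemize}
\item For $\pi/2<N\phi\leq\pi$, the density of $G_{1}$ is of order $\tau^{\gamma-1}((x-\tau)/\tau)^{\gamma-1}=(x-\tau)^{\gamma-1}$, as required. For all larger $x$, we have $x-\tau\asymp x$, so it suffices to show $F_{1}(x)\geq cx^{\gamma}$.
\item For $\pi\leq N\phi\leq2\pi$, this follows from the previous case, since $x\asymp\tau$.
\item For $2\pi/N\leq\phi\leq\pi/2$, use that the density of $\phi$ under $G_{0}$ is increasing on $[0,\pi/2]$ and that $H\leq0$ on the second half of each period. Each complete period thus keeps at least half of its mass. The complete periods cover at least $[0,\phi/2]$, so $F_{1}(x)\geq F_{0}(x/4)/2$.
\item For $w/2\leq x\leq w$, we have $F_{1}(x)\geq F_{1}(w/2)$. For $x\geq w$, we have $F_{1}(x)=F_{0}(x)$.
\end{itemize}

\emph{Step 4: The term $J^{-1/2}$.} Keep the population of cases from Step 3. Let $P_{2}$ be the orthonormal polynomial of degree two for $G_{0}$, and compare $G_{0}$ with $(1+cJ^{-1/2}P_{2})G_{0}$. For small $c$, Assumption \ref{a:tails} holds. The chi-square divergence between the samples is at most $(1+c^{2}/J)^{J}-1\leq e^{c^{2}}-1$, which is small. The endpoints and the mean are unchanged, while the variance changes by order $J^{-1/2}$. By \eqref{eq:linear}, so does LATUT.

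Exchanging the labels of the two treatments turns LATUT into $-\LATT$ and the MTE curve into $u-1$. This gives the bounds for LATT. The models in Steps 3 and 4 satisfy Imbens-Angrist monotonicity, so they belong to the classes in all four parts.

Finally, when $L=n$ and the first choice of $(w,d)$ is used, the norm in \eqref{eq:hidden} is zero. The pairs in Steps 2 and 3 are then observationally equivalent. Together with the upper bound as $J\to\infty$, this proves the statement about the identified set that follows the theorem.
\end{proof}

\begin{proof}
(Proposition \ref{p:find}.) Use the coin population with zero tilts. Given the data, the posterior distribution of $Z_{j}$ depends only on the number $X_{j}$ of cases that judge $j$ treats. Let $h=(\zu-\zl)/(2\sqrt{nL})$. We may assume $t\leq h/2$, since the claim is otherwise trivial.

Call $X_{j}$ \emph{typical} if $X_{j}\leq n\zu+\sqrt{nL}$. For typical $X_{j}$ and $z\in[\zu-h,\zu]$, the derivative of the log likelihood satisfies
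\[
\frac{X_{j}-nz}{z(1-z)}\leq C\bigl(\sqrt{nL}+nh\bigr)\leq\frac{C}{h}.
\]
The likelihood at any point of $[\zu-t,\zu]$ is thus at most $C$ times the likelihood at any point of $[\zu-h,\zu-h/2]$. By Assumption \ref{a:density}, the posterior probability of $[\zu-t,\zu]$ is at most $C(t/h)^{\gamma}$. Hence
\[
\Pr[\zu-Z_{\hat{\jmath}}\leq t,\ X_{\hat{\jmath}}\text{ typical}]\leq C\bigl(t\sqrt{nL}\bigr)^{\gamma}.
\]
If $L=n$, every count is typical. Otherwise $M\leq e^{L}$. By Hoeffding's inequality, the probability that some judge within $t$ of $\zu$ has an atypical count is then at most $CJt^{\gamma}e^{-2L}\leq C(t\sqrt{n})^{\gamma}$.
\end{proof}

\begin{proof}
(Proposition \ref{p:interior}.) Take $w$ and $d$ from Lemma \ref{l:match} with $C_{1}=4$. Center the window $I$ at $1/2$, and let $N=2d+3$. Define
\[
\psi(z)\equiv\frac{w}{2N+4}\sin^{2}\phi\,\sin N\phi\quad\text{on }I,
\]
and $\psi=0$ elsewhere. Since $|dz/d\phi|=(w/2)\sin\phi$, the function $\psi$ is $1$-Lipschitz. Consider the two coin populations with tilts $\pm\psi(z)/z$. Their thresholds $z\pm\psi(z)$ are nondecreasing, so Imbens-Angrist monotonicity holds. The thresholds also map $I$ into itself.

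Let $\nu$ be the difference between the two measures on $p=(1-z,(z\pm\psi)/2,(z\mp\psi)/2)$ induced by the judges in $I$. A polynomial of degree $d$ in $p$ is a combination of terms $z^{i}(\pm\psi)^{l}$ with $i+l\leq d$. The terms with even $l$ are the same in both models. For odd $l$, the function $z^{i}\sin^{2l}\phi$ is a polynomial in $z$ of degree at most $2d$. These terms therefore integrate to zero, by Lemma \ref{l:orth} with $H=\sin^{l}$. By Lemma \ref{l:match}, the samples are at distance at most $1/8$.

The parameter equals $4(f(1/2)-f(1/4))$. Since $N$ is odd, its two values differ by $4|\psi(1/2)|=4w/(2N+4)\geq c/\sqrt{nL}$.
\end{proof}

\begin{proof}
(Theorem \ref{t:bench}.) Write $Z_{j}$ for the stringency of judge $j$ and $\mu_{j}$ for her mean outcome. For an admissible bench, $\LATE_{J}=(\mu_{j^{+}}-\mu_{j^{-}})/(Z_{j^{+}}-Z_{j^{-}})$.

\emph{Part i).} Condition on the first part of the sample. By Hoeffding's inequality, with probability at least $1-\alpha$, the six means $\bar{D}_{j^{\pm}}$, $\bar{Y}_{j^{\pm}}$, and $\bar{D}_{\hat{\jmath}^{\pm}}$ are all within $a$ of their expectations. In that case,
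\[
\bar{D}_{j^{+}}\geq Z_{j^{+}}-a\geq Z_{\hat{\jmath}^{+}}-a\geq\bar{D}_{\hat{\jmath}^{+}}-2a,
\]
so $j^{+}\in\mathcal{J}^{+}$. Likewise $j^{-}\in\mathcal{J}^{-}$. Since $|\LATE_{J}|\leq1$, the pair $(j^{+},j^{-})$ satisfies the inequality that defines $\mathrm{CI}$ at $\theta=\LATE_{J}$.

\emph{Part ii).} Fix $\delta>0$, and let constants depend on $\delta$. With probability at least $1-\delta$, the two extreme stringencies in the sample are within $b=CJ^{-1/\gamma}$ of $\zu$ and $\zl$, and $Z_{j^{+}}-Z_{j^{-}}\geq|Z_{1}-Z_{2}|\geq c$.

Let $\Delta_{j}=\min\{Z_{j^{+}}-Z_{j},Z_{j}-Z_{j^{-}}\}$. On this event, $\Delta_{j}$ is at least the distance from $Z_{j}$ to $\{\zl,\zu\}$ minus $b$. By the tail bound on $G$, the expectation of $\sum_{j}e^{-m\Delta_{j}^{2}/2}$ over this event is at most $CJ(b+m^{-1/2})^{\gamma}\leq C(1+M)$. By Markov's inequality, the sum itself is at most $C(1+M)$ outside a further event of probability $\delta$.

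Let $x=C_{2}\sqrt{\log(e+M)/n}$, with $C_{2}$ large enough that $x\geq a$. Consider the event that, for every $j$, the treatment rate in the first part and the means $\bar{D}_{j}$ and $\bar{Y}_{j}$ are all within $x+\Delta_{j}/2$ of their expectations. Given the bench, Hoeffding's inequality bounds its failure probability by
\[
6e^{-2mx^{2}}\sum_{j}e^{-m\Delta_{j}^{2}/2},
\]
which is at most $\delta$ for large $C_{2}$. On these events, the definition of $\hat{\jmath}^{+}$ gives $Z_{j^{+}}-Z_{\hat{\jmath}^{+}}\leq2x+(Z_{j^{+}}-Z_{\hat{\jmath}^{+}})/2$, and so
\begin{equation}\label{eq:selected}
Z_{j^{+}}-Z_{\hat{\jmath}^{+}}\leq4x.
\end{equation}
Any $j\in\mathcal{J}^{+}$ then has $Z_{j}+x+\Delta_{j}/2\geq Z_{j^{+}}-7x-2a$, so $Z_{j^{+}}-Z_{j}\leq20x$. No monotonicity has been used so far.

If $S_{j}\leq S_{j^{+}}$, then $|\mu_{j}-\mu_{j^{+}}|\leq Z_{j^{+}}-Z_{j}$. Hence $(\bar{D}_{j},\bar{Y}_{j})$ is within $Cx$ of $(Z_{j^{+}},\mu_{j^{+}})$ for all $j\in\mathcal{J}^{+}$. The same argument applies to $\mathcal{J}^{-}$. Every $\theta\in\mathrm{CI}$ thus satisfies $|\theta-\LATE_{J}|(Z_{j^{+}}-Z_{j^{-}})\leq Cx$. With probability at least $1-3\delta$, the length is at most $\min\{2,Cx\}\leq C\sqrt{L/n}$.

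\emph{Part iii).} The argument follows the two-model approach of \citet{low1997}. Let $P_{0}$ be the coin population with zero tilts, where $\LATE_{J}=1/2$. Let $P_{1}$ give judge $j^{+}$ the tilt $\varepsilon=c_{1}\sqrt{L/n}\leq c_{1}$, which is feasible for small $c_{1}$. Below, $o(1)$ denotes terms that vanish with $c_{1}$, uniformly in $n$ and $J$.

Under $P_{1}$, the bench is admissible and $\LATE_{J}\geq(1+\varepsilon)/2$ whenever $Z_{j^{+}}-Z_{j^{-}}\geq c_{1}$. This fails with probability $o(1)$, and removing the tilt when it fails gives a design. The interval must therefore contain a point at or above $(1+\varepsilon)/2$ with $P_{1}$-probability at least $1-\alpha-o(1)$.

The stringencies and the treatments have the same joint distribution under $P_{0}$ and $P_{1}$. Let $\pi_{j}$ be the probability that $j=j^{+}$, given all the treatments. The likelihood ratio of the data is $\sum_{j}\pi_{j}\ell_{j}$, where $\ell_{j}$ is the product of $1+\varepsilon(2Y-1)$ over the cases treated by judge $j$. Under $P_{0}$ and given the treatments, the $\ell_{j}$ are independent, with mean one and variance at most $e^{n\varepsilon^{2}}-1$. Thus
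\[
\chi^{2}(P_{1},P_{0})\leq\E\bigl[\max_{j}\pi_{j}\bigr]\bigl(e^{c_{1}^{2}L}-1\bigr).
\]
Let $\hat{\jmath}$ maximize $\pi_{j}$, and set $t^{\gamma}=\sqrt{M}/J$. Proposition \ref{p:find} was proved for $P_{0}$ and gives
\begin{align*}
\E\bigl[\max_{j}\pi_{j}\bigr]=\Pr[\hat{\jmath}=j^{+}]&\leq\Pr[\zu-Z_{j^{+}}>t]+\Pr[\zu-Z_{\hat{\jmath}}\leq t]\\
&\leq e^{-c\sqrt{M}}+CL^{\gamma/2}M^{-1/2}.
\end{align*}
The left side is also at most one, so it is at most $C(e+M)^{-1/3}\leq Ce^{-L/3}$. Hence $\chi^{2}(P_{1},P_{0})=o(1)$. Under $P_{0}$, the interval then contains both $1/2$ and a point at or above $(1+\varepsilon)/2$ with probability at least $1-2\alpha-o(1)$. This exceeds $1/3$ for small $c_{1}$.

\emph{Part iv).} The condition is equivalent to $M\to0$. Suppose it holds. By \eqref{eq:selected}, $Z_{j^{+}}-Z_{\hat{\jmath}^{+}}=O_{P}(n^{-1/2})$, uniformly over designs. For any fixed $C$, consider the event that two judges lie within $CJ^{-1/\gamma}$ of $\zu$ and within $Cn^{-1/2}$ of each other. By Assumption \ref{a:density}, its probability is at most a constant times
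\[
J^{2}\cdot J^{-1}\cdot n^{-1/2}J^{-(\gamma-1)/\gamma}=M^{1/\gamma}\to0.
\]
Thus $\hat{\jmath}^{+}=j^{+}$ with probability tending to one, and likewise $\hat{\jmath}^{-}=j^{-}$. Since $n\to\infty$ and $Z_{j^{+}}-Z_{j^{-}}\to\zu-\zl$ in probability, the split-sample Wald estimator is uniformly consistent.

Conversely, suppose that $M$ is bounded away from zero along a subsequence. Fix small constants $c_{2},\varepsilon>0$. Let $\mathcal{E}$ be the event that the two strictest judges are within $c_{2}/\sqrt{n}$ of $\zu$ and the most lenient judge is below $(\zl+\zu)/2$. The number of judges within $c_{2}/\sqrt{n}$ of $\zu$ is binomial with mean at least $c\,c_{2}^{\gamma}M$. Hence $\Pr[\mathcal{E}]$ is bounded away from zero for large $J$ in the subsequence.

Use the coin population. On $\mathcal{E}$, give tilt $\varepsilon$ to one of the two strictest judges, chosen by a fair coin. All other tilts are zero. For small $c_{2}$ and $\varepsilon$, the bench is admissible, so this is an equal mixture of two designs.

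On $\mathcal{E}$, tell the researcher the indices of these two judges, which of them is tilted, the unordered pair of their stringencies, and all other stringencies. Two equally likely possibilities remain: the tilted judge is the strictest, or she is the second strictest. The corresponding values of $\LATE_{J}$ differ by at least $\varepsilon/2$. The data distributions differ only in $2n$ cases, whose cell probabilities are bounded away from zero and change by at most $c_{2}/\sqrt{n}$. Their chi-square divergence is at most $e^{Cc_{2}^{2}}-1$, so their total variation distance is at most $1/2$ for small $c_{2}$. In one of the two designs, any estimator therefore errs by at least $\varepsilon/4$ with probability at least $\Pr[\mathcal{E}]/4$.
\end{proof}

\end{document}
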